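# How High Must the Degree Be in Scalarization-Based Equivariant Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Graph Neural Networks (GNNs) such as HEGNN [1] avoid Clebsch–Gordan products by letting high-degree features interact through inner products. For two neighborhoods of sizes $m$ and $n$, the inner products of degrees up to $mn$ are known to determine all angles between them, while degrees up to 6 work well in practice. This gap suggests that the bound might be far from optimal. In this paper, we prove that it is exactly optimal for all $m,n$ when edges may be directed, and that degree $m(n-1)$ is still necessary on undirected graphs. Skipping degrees reduces the number of inner products to $O(m+n)$, but cannot lower the top degree.

For multi-layer scalarization networks with invariant node outputs, we show that the neighborhood size does not bound the required degree at all. For every $k\ge1$ and $T\ge k+2$, we construct two connected undirected graphs, with at most four neighbors per node, that $T$-layer networks of unrestricted width can distinguish if and only if their degree is at least $2^k$. On directed graphs with $N$ nodes and at most two neighbors per node, these networks reach their full distinguishing power only at degree $\Theta(N^2)$, even with unlimited depth. Both of our pairs are distinguished at degree 1 once a single layer may take cross products. All lower bounds concern specially constructed, non-generic graphs.

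## 1 Introduction

Geometric graphs describe molecules, materials and particle systems by attaching a 3D position to each node. Equivariant GNNs process them with features that rotate together with the input. Models such as TFN [2] and MACE [3] combine steerable features of several degrees through Clebsch–Gordan (CG) products, whose cost grows quickly with the degree. EGNN [4] is much cheaper, since it turns vectors into scalars and uses these scalars as weights.

HEGNN, proposed by Cen et al. [1], extends this *scalarization* to all degrees. Its expressivity is supported by an angle-recovery theorem [1, Section 4]: if two nodes have $m$ and $n$ neighbors, the inner products of their summed spherical harmonics of degrees $1,\dots,mn$ determine the $mn$ angles between their edges. Cen et al. point out that this degree is impractically large and that degree at most 6 performs well. They ask how the gap can be bridged [1, Appendix A.3].

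There are reasons to expect a better bound. The two neighborhoods have only $O(m+n)$ degrees of freedom, some degrees could be skipped, and further layers could extract what the first one misses. In this paper, we show that none of these removes the quadratic growth in the worst case. Our contributions are as follows:

- We prove that degree $mn$ is necessary for angle recovery, or $m(n-1)$ on undirected graphs. The number of inner products can be cut to $O(m+n)$, but for $m=n$ the total feature dimension remains $\Omega(n^3)$. No fixed number of extra HEGNN layers avoids a quadratic degree.
- We construct undirected graphs with at most four neighbors per node on which $T$-layer scalarization networks need degree exponential in $T$. For directed graphs with at most two neighbors per node, we determine the required degree up to a constant factor: $\Theta(4^T)$ for $T$ layers, and $\Theta(N^2)$ for $N$ nodes.
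- We show that cross products of ordinary vectors, in one layer, distinguish the same pairs. On these graphs the need for a high degree is therefore caused by scalarization.

## 2 Related Works

**Scalarization of high-degree features.** SO3krates [5], HEGNN [1] and GotenNet [6] build invariant messages from norms or inner products of steerable features. Whether a complete list of angles determines a geometry is studied in [7, 8]. We study the preceding step, namely which degrees are needed to obtain that list, together with its multi-layer counterpart.

**Degree and expressivity.** Degree 1 suffices for generic connected graphs [9], and an architecture using cross products makes it suffice for all fully connected point clouds [10]. In the other direction, Joshi et al. [11] observe experimentally that $k$-fold symmetric structures defeat degrees below $k$, and Cen et al. [1] determine which output degrees symmetry forces to vanish.

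The closest work is by Hordan et al. [12]. By rotating two regular polygons of coprime orders against each other, they show that polynomials separating $N$-point clouds need degree at least $N^2/4-1$. For MACE, they obtain a lower bound on the feature degree that is linear in the neighborhood size and weakens with depth. The same polygons underlie our Theorem 3.5, while Theorem 3.3 gives the exact threshold for all $m,n$ and covers arbitrary sets of degrees. Our multi-layer bounds concern networks without CG products. They hold at constant neighborhood size and grow with depth. We are not aware of earlier bounds of this kind.

## 3 Theoretical Analyses

We first define the networks under study. We then analyze angle recovery from a single round of inner products, and finally ask whether more layers help. All proofs are in Appendix A.

### 3.1 Preliminaries

**Geometric graph.** The nodes have pairwise distinct positions $\vec x_i\in\mathbb R^3$, and node $i$ receives messages from a nonempty set $\mathcal N(i)$ of other nodes. The graph is *undirected* if this relation is symmetric. As in the analysis of [1], all input node and edge features are identical. We write $d_{ij}=\|\vec x_i-\vec x_j\|$ and $\vec x_{ij}=(\vec x_i-\vec x_j)/d_{ij}$.

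**Spherical harmonics.** We normalize the real harmonics $Y^{(l)}:S^2\to\mathbb R^{2l+1}$ so that $Y^{(1)}(\vec x)=\vec x$ and
$$\langle Y^{(l)}(\vec x),Y^{(l)}(\vec y)\rangle=P_l(\langle\vec x,\vec y\rangle),$$
where $P_l$ is the Legendre polynomial. Let $\vec e=(0,0,1)$ and $\vec u(\psi)=(\cos\psi,\sin\psi,0)$. Let $R_\psi$ denote the action on $\mathbb R^{2l+1}$ of the rotation by $\psi$ about $\vec e$. There is an orthogonal decomposition
$$\mathbb R^{2l+1}=W_0\oplus W_1\oplus\dots\oplus W_l,$$
where $W_0$ is the line spanned by $Y^{(l)}(\vec e)$ and $R_\psi$ rotates the plane $W_q$ by $q\psi$. We call $q$ the *frequency*.

**Scalarization networks.** Our lower bounds hold for the following extension of HEGNN.

**Definition 3.1 (Scalarization network).** A network of degree $L$ keeps invariant features $h_i$ and matrices $V_i^{(l)}\in\mathbb R^{(2l+1)\times C}$ for $0\le l\le L$. Initially $h_i=|\mathcal N(i)|$ and $V_i^{(l)}=0$. Each layer computes
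$$Z_{ij}^{(l)}=\big[V_i^{(l)},\,V_j^{(l)},\,Y^{(l)}(\vec x_{ij})\big],\qquad m_{ij}=\varphi_m\Big(h_i,h_j,d_{ij},\bigoplus_{l\le L}Z_{ij}^{(l)\top}Z_{ij}^{(l)}\Big),$$
$$h_i\leftarrow\varphi_h\Big(h_i,\sum_{j\in\mathcal N(i)}m_{ij}\Big),\qquad V_i^{(l)}\leftarrow\sum_{j\in\mathcal N(i)}Z_{ij}^{(l)}\varphi^{(l)}(m_{ij}).$$
The widths and the functions are arbitrary, and $\varphi^{(l)}$ is matrix-valued. The network is *node-based* if its messages use inner products with $Y^{(l)}(\vec x_{ij})$ only for $l\le1$. It *distinguishes* two graphs if their final multisets $\{h_i\}$ differ.

HEGNN, including its coordinate updates, is a node-based scalarization network whose first layer is the initialization (Appendix A.1).

### 3.2 Angle Recovery from Inner Products

For $j\in\mathcal N(i)$, let $\mathbb A_{ij}$ be the multiset of angles between $\vec x_{is}$ and $\vec x_{jt}$, over $s\in\mathcal N(i)$ and $t\in\mathcal N(j)$. Following [1], put
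$$z_{ij}^{(l)}=\Big\langle\sum_{s\in\mathcal N(i)}Y^{(l)}(\vec x_{is}),\sum_{t\in\mathcal N(j)}Y^{(l)}(\vec x_{jt})\Big\rangle=\sum_{\theta\in\mathbb A_{ij}}P_l(\cos\theta).$$

**Definition 3.2 (Sufficient degrees).** A finite set $S$ of degrees is *sufficient for $(m,n)$* if $(z_{ij}^{(l)})_{l\in S}$ determines $\mathbb A_{ij}$ among all graphs and edges with $|\mathcal N(i)|=m$ and $|\mathcal N(j)|=n$.

The theorem of [1] says that $\{1,\dots,mn\}$ is sufficient. Our first result constrains every sufficient set.

**Theorem 3.3.** *If $S$ is sufficient for $(m,n)$, then for each $k=1,\dots,n$ it contains at least $n-k+1$ degrees that are at least $km$. In particular,*
$$\max S\ge mn,\qquad \sum_{l\in S}(2l+1)>mn(n+1).$$
*If $n\ge2$ and sufficiency is required only among undirected graphs, the conclusions hold with $n-1$ in place of $n$.*

Thus degree 6 already fails on an undirected edge whose endpoints have four and three neighbors. The information is lost in the inner products. Indeed, the summed harmonics of degrees up to $m$ give the first $m$ power sums of every projection of $m$ directions, and so they determine those directions.

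Theorem 3.3 and its version with $m,n$ exchanged force only $\max(m,n)$ different degrees. This count is attainable up to a constant factor.

**Theorem 3.4.** *For all $m,n$, some set of at most $8(m+n)+2$ degrees is sufficient for $(m,n)$.*

Hence the number of inner products in [1] can be improved from quadratic to linear, although the top degree cannot. Our proof gives no upper bound on the selected degrees.

### 3.3 Angle Recovery with More Layers

Later layers can pass the features of $j$ to the neighbors of $i$, which may reveal more about $\mathbb A_{ij}$. A suitable surrounding graph prevents this.

**Theorem 3.5.** *Let $m,n\ge3$ with $m-1$ and $n-1$ coprime, and let $T\ge1$. There are two finite undirected graphs, each with a marked edge $(i,j)$ satisfying $|\mathcal N(i)|=m$ and $|\mathcal N(j)|=n$, whose multisets $\mathbb A_{ij}$ differ. Every node-based scalarization network with at most $T$ layers and degree below $(m-1)(n-1)$ computes the same $h_i$, $h_j$ and $m_{ij}$ on both.*

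## 4 The Proposed Constructions

A deep network also compares edges that are far apart. We now show that the degree needed for these comparisons is unbounded even when neighborhoods are tiny.

The basic component is a node with two neighbors, placed directly above and below it at the same distance. Their features are rotated about $\vec e$ by $+\alpha$ and $-\alpha$. We arrange that inner products cannot tell the two apart, so the network must add their features with equal weights. This multiplies frequency $q$ by $2\cos(q\alpha)$. We stack such components using the elementary identity
$$\prod_{s=1}^{k}\cos\frac{q\pi}{2^s}=\begin{cases}0,&0<q<2^k,\\-1,&q=2^k.\end{cases}\tag{1}$$

Fix $k\ge1$, a *twist* $\tau$, and lengths $\lambda_1,\lambda_2,\ldots\in(2,3)$ that are linearly independent over $\mathbb Q$. Independence keeps all positions distinct. We assign *phases* $\psi$ to nodes in order to describe the graphs, but phases are not inputs to the network. The *tip* of a node $a$ of phase $\psi$ is a new node at $\vec x_a+\vec u(\psi)$. It has the same phase and is joined to $a$ in both directions.

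**Example 4.1 (Helical ladder $\mathcal H_\tau$).** Put $\gamma_s=\gamma_{2k+1-s}=\pi/2^s$ for $1\le s\le k$.

- For $0\le s\le2k$, level $s$ consists of all $a\in\mathbb Z^{2k}$ whose first $s$ coordinates are odd and whose other coordinates are even.
- Node $a$ has position $(\lambda\cdot a)\vec e$. Its phase is $\gamma\cdot a$ on levels $s\le k$, and $\gamma\cdot a+\tau$ on levels $s>k$.
- A node of level $s-1$ is joined in both directions to the two nodes obtained by changing its $s$th coordinate by $\pm1$.
- Every node of level $0$ or $2k$ has a tip.

**Example 4.2 (Twin trees $\mathcal T_\tau$).** Take two complete binary trees $A$ and $B$, with leaves on level $0$ and roots on level $k$.

- The roots have positions $\lambda_{2k+1}\vec e$ and $\lambda_{2k+2}\vec e$, and phases $0$ and $\tau$.
- In $A$, a node of level $s\ge1$ and phase $\psi$ has children at offsets $\pm\lambda_s\vec e$, with phases $\psi\pm\pi/2^s$. In $B$, the offsets are $\pm\lambda_{k+s}\vec e$ and the phases are $\psi\pm\pi/2^{k+s}$.
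- Each such node receives messages only from its children, and every leaf has a tip.
- A further node $o$ at the origin receives messages from the two roots.

The ladder is infinite. We turn it into two finite graphs by combining truncations whose boundary effects cancel.

**Theorem 4.3.** *For every $k\ge1$ and $T\ge k+2$, there are two finite connected undirected graphs, with at most four neighbors per node, such that:*

1. *no scalarization network with at most $T$ layers and degree below $2^k$ distinguishes them;*
2. *an HEGNN with $k+2$ layers and degree $2^k$ distinguishes them;*
3. *a degree-1 network with $k+2$ layers distinguishes them, if one layer may take cross products of edge directions with vector features.*

On directed graphs, a single pair works for all depths.

**Theorem 4.4.** *Let $k\ge1$ and $\tau=\pi/2+\pi/4^k$. The directed graphs $\mathcal T_0$ and $\mathcal T_\tau$ have $N=6\cdot2^k-1$ nodes and at most two neighbors per node. Moreover:*

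1. *no scalarization network of degree below $4^k=(N+1)^2/36$ distinguishes them, whatever its depth;*
2. *an HEGNN with $k+3$ layers and degree $4^k$ distinguishes them;*
3. *a degree-1 network with $k+3$ layers distinguishes them, if one layer may take cross products as above.*

The following upper bound shows that these growth rates are of the right kind.

**Theorem 4.5.** *Consider two graphs with at most $N$ nodes and at most $\Delta$ neighbors per node. Put $K=\min(\Delta N,\ \Delta+\Delta^2+\dots+\Delta^T)$. If some $T$-layer scalarization network distinguishes them, then so does a $T$-layer scalarization network of degree below $2K^2$, possibly with more channels.*

Define the *saturation degree* of a setting as the least $L$ such that degree $L$ distinguishes every pair of graphs that some degree distinguishes, with unrestricted width. Table 1 collects our bounds. In its second row, one angle is always $\pi$, so Newton's identities recover the others from $mn-1$ power sums.

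**Table 1: Worst-case degree required by scalarization.**

| Task | Setting | Lower bound | Upper bound |
|---|---|---|---|
| Recover $\mathbb A_{ij}$ from the $z_{ij}^{(l)}$ | Directed edges allowed | $mn$ | $mn$ [1] |
| Recover $\mathbb A_{ij}$ from the $z_{ij}^{(l)}$ | Undirected | $mn-\min(m,n)$ | $mn-1$ |
| Saturation, $T\ge3$ layers | Undirected, at most 4 neighbors | $2^{T-2}$ | $4\cdot16^T$ |
| Saturation, $T\ge4$ layers | Directed, at most 2 neighbors | $4^{T-3}$ | $8\cdot4^T$ |
| Saturation, at most $N$ nodes, any depth | Directed, at most 2 neighbors | $\Omega(N^2)$ | $8N^2$ |

## 5 Conclusion

We determined how far the angle-recovery guarantee of HEGNN can be improved in the worst case. The number of inner products can be made linear, but the degree must stay quadratic. For deep scalarization networks, the saturation degree grows exponentially with depth even at constant neighborhood size. On our examples, one layer of cross products removes the need for high degrees. A theory explaining the practical success of low-degree scalarization must therefore use assumptions on the data or a weaker goal than exact recovery.

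## References

[1] J. Cen, A. Li, N. Lin, Y. Ren, Z. Wang, W. Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? *NeurIPS*, 2024. arXiv:2410.11443.

[2] N. Thomas et al. Tensor field networks. arXiv:1802.08219, 2018.

[3] I. Batatia et al. MACE: Higher order equivariant message passing neural networks for fast and accurate force fields. *NeurIPS*, 2022.

[4] V. G. Satorras, E. Hoogeboom, M. Welling. E(n) equivariant graph neural networks. *ICML*, 2021.

[5] J. T. Frank, O. T. Unke, K.-R. Müller, S. Chmiela. A Euclidean transformer for fast and stable machine learned force fields. *Nature Communications*, 2024.

[6] S. Aykent, T. Xia. GotenNet: Rethinking efficient 3D equivariant graph neural networks. *ICLR*, 2025.

[7] S. N. Pozdnyakov et al. Incompleteness of atomic structure representations. *Physical Review Letters*, 2020.

[8] T. Bendory, D. Edidin, O. Mickelin. The beltway problem over orthogonal groups. arXiv:2402.03787, 2024.

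[9] Y. Sverdlov, N. Dym. On the expressive power of sparse geometric MPNNs. *ICLR*, 2025.

[10] N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

[11] C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, P. Liò. On the expressive power of geometric graph neural networks. *ICML*, 2023.

[12] S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.

[13] J.-P. Bézivin. Une généralisation du théorème de Skolem–Mahler–Lech. *Quarterly Journal of Mathematics*, 1989.

[14] C. Methfessel. On the zeros of recurrence sequences with non-constant coefficients. *Archiv der Mathematik*, 2000.

[15] N. Dym, S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Foundations of Computational Mathematics*, 2025.

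[16] E. Szemerédi. On sets of integers containing no $k$ elements in arithmetic progression. *Acta Arithmetica*, 1975.

[17] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## Appendix A: Theoretical Details

### A.1 HEGNN as a Scalarization Network

HEGNN initializes one feature $v_i^{(l)}$ per degree as a weighted mean of the $Y^{(l)}(\vec x_{ij})$. Its messages use the invariant features, the current distance, and the products $\langle v_i^{(l)},v_j^{(l)}\rangle$. Its update is
$$v_i^{(l)}\leftarrow v_i^{(l)}+\frac1{|\mathcal N(i)|}\sum_{j\in\mathcal N(i)}\varphi_v^{(l)}(m_{ij})\big(v_i^{(l)}-v_j^{(l)}\big),\tag{2}$$
and it updates coordinates by a rule of the same form.

Means fit Definition 3.1 because $h_i$ can retain $|\mathcal N(i)|$. To handle coordinates, store the displacement $\vec\delta_i$ from the input position as an extra degree-1 channel. The current relative position is $d_{ij}\vec x_{ij}+\vec\delta_i-\vec\delta_j$, a combination of the columns of $Z_{ij}^{(1)}$. Both its length and the coordinate update are therefore available to a node-based network.

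Whenever we construct a network below, only finitely many values of each function matter. These values can be interpolated by MLPs.

### A.2 Proofs for Section 3

**Proof of Theorem 3.3.** If $j\in\mathcal N(i)$ and $i\notin\mathcal N(j)$, any two lists of directions can be realized by choosing suitable edge lengths. Take
$$\vec x_{is}=\vec u(2\pi s/m)\quad(0\le s<m),\qquad \vec x_{jt}=\vec u(\beta_t),\quad\beta_t=\tfrac1m\arccos c_t\quad(1\le t\le n),$$
where $c$ ranges over $\Omega=\{-1<c_1<\dots<c_n<1\}$. Applying $\theta\mapsto\cos m\theta$ to $\mathbb A_{ij}$ gives $m$ copies of each $c_t$. Distinct points of $\Omega$ therefore have distinct angle multisets.

The function $\sum_sP_l(\cos(\beta-2\pi s/m))$ is an even trigonometric polynomial in $\beta$, of degree at most $l$ and with period $2\pi/m$. It is thus a polynomial of degree at most $\lfloor l/m\rfloor$ in $\cos m\beta$. Writing $p_r=\sum_tc_t^r$, we conclude that $z_{ij}^{(l)}$ depends only on $p_1,\dots,p_{k-1}$ when $l<km$.

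By the Vandermonde determinant, $(p_1,\dots,p_n)$ are local coordinates on $\Omega$. Fixing the first $k-1$ of them leaves an open ball of dimension $n-k+1$, on which all $z_{ij}^{(l)}$ with $l<km$ are constant. Since $S$ is sufficient, the continuous map $(z_{ij}^{(l)})_{l\in S,\,l\ge km}$ is injective on this ball. By invariance of domain, it has at least $n-k+1$ coordinates.

Consequently the $t$th largest element of $S$ is at least $(n-t+1)m$, which gives both inequalities.

For undirected graphs, let $j$ be the neighbor $s=0$ of $i$, and let $i$ be the neighbor $t=n$ of $j$. This fixes $\beta_n=\pi$, and the same argument applies to $c_1,\dots,c_{n-1}$. ∎

The proof of Theorem 3.4 adapts two known arguments: that of Bézivin and Methfessel on zeros of recurrences [13, 14], and the dimension reduction for separating invariants of [15].

**Lemma A.1.** *Let $\sigma:[-1,1]\to\mathbb R$ be nonzero and finitely supported, and put $\mu_l=\sum_a\sigma(a)P_l(a)$. Then $\{l:\mu_l=\mu_{l+1}=0\}$ has density zero.*

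*Proof.* Choose $b\in\{0,1\}$ such that $\sigma_b(a)=\sigma(a)+(-1)^b\sigma(-a)$ is not identically zero. It suffices to show that $E=\{l\equiv b\ (\mathrm{mod}\ 2):\mu_l=0\}$ has density zero. Suppose otherwise, and let $M$ be the size of the support of $\sigma$.

Szemerédi's theorem [16] states that, for any $\delta>0$ and $r$, every subset of density at least $\delta$ in a sufficiently long interval contains an $r$-term arithmetic progression. Apply it to intervals of one fixed length. We find that $E$ contains infinitely many $2M$-term progressions with the same even difference $d$.

By the three-term recurrence of the Legendre polynomials, each $\mu_{l+td}$ is a combination of the $2M$ sequences $P_l(a),P_{l+1}(a)$, with coefficients rational in $l$. Hence there is a relation
$$\sum_{t=0}^{J}f_t(l)\,\mu_{l+td}=0,\qquad J\le2M,$$
with polynomials $f_t$ and $f_J\ne0$. Take one of our progressions that starts at some $l_0$ beyond all real roots of $f_J$. The relation gives $\mu_{l_0+td}=0$ for all $t\ge0$.

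Since $\sum_lP_l(a)x^l=(1-2ax+x^2)^{-1/2}$, it follows that
$$\sum_{\zeta^d=1}\zeta^{-l_0}\sum_a\sigma(a)\,(1-2a\zeta x+\zeta^2x^2)^{-1/2}$$
is a polynomial. The terms with $a=\pm1$ are rational, and all other radicands are squarefree. Square roots of distinct squarefree polynomials with constant term 1, including the polynomial 1, are linearly independent over $\mathbb C(x)$.

The radicand $1-2ax+x^2$ arises only from $\zeta=1$ with the point $a$, and from $\zeta=-1$ with the point $-a$. Thus $\sigma_b(a)=0$ for $|a|<1$. Finally,
$$0=\mu_{l_0}=\tfrac12\sum_a\sigma_b(a)P_{l_0}(a)=\sigma_b(1).$$
So $\sigma_b$ vanishes identically, a contradiction. ∎

**Proof of Theorem 3.4.** Let $\mathcal B(S)\subseteq(S^2)^{2(m+n)}$ be the set of pairs of direction configurations with different angle multisets but equal $z^{(l)}$ for all $l\in S$. It is semialgebraic, of dimension at most $4(m+n)$.

Every semialgebraic set is a finite union of connected semialgebraic analytic manifolds [17, Section 2.9]. If $\mathcal B(S)$ is nonempty, pick a point in each piece. Each point defines a nonzero $\sigma$, namely the difference of the multiplicity functions of its two lists of cosines. By Lemma A.1, a single $l$ satisfies $(\mu_l,\mu_{l+1})\ne(0,0)$ at all these points.

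On each piece, one of the analytic functions $\mu_l,\mu_{l+1}$ is therefore not identically zero. Adding $l$ and $l+1$ to $S$ thus lowers the dimension of $\mathcal B(S)$. Starting from $S=\emptyset$, at most $4(m+n)+1$ such steps make $\mathcal B(S)$ empty. ∎

**Proof of Theorem 3.5.** Put $p=m-1$ and $p'=n-1$. Consider the infinite undirected graph whose nodes are all points of the four sheets $\mathbb R^2\times\{0,1,2,3\}$, with the following edges:

- each $\vec x$ on sheet 1 is joined to $\vec x+\vec e$, and to $\vec x-\vec e+\vec u(2\pi s/p)$ for $0\le s<p$;
- each $\vec x$ on sheet 2 is joined to $\vec x+\vec e+\vec u(\tau+2\pi t/p')$ for $0\le t<p'$.

Let $(i,j)$ be an edge from sheet 1 to sheet 2. The only cosines in $\mathbb A_{ij}$ that depend on $\tau$ are $\frac12(\cos(\tau+2\pi r/(pp'))-1)$ for $0\le r<pp'$. Their maximum is zero for $\tau=0$ and negative for $\tau=\pi/(pp')$. These two twists therefore have different angle multisets.

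Let $\Sigma$ and $\Sigma'$ be the sums of $Y^{(l)}$ over the $p$ slanted directions at $i$ and the $p'$ slanted directions at $j$. By rotational symmetry, $\Sigma$ contains only frequencies divisible by $p$, and $\Sigma'$ only frequencies divisible by $p'$. For $l<pp'$ they share only frequency 0. Changing $\tau$ merely rotates $\Sigma'$, so the Gram matrix of $\Sigma,\Sigma',Y^{(l)}(\vec e)$ does not depend on $\tau$. For $l\le1$ all three vectors lie in $W_0$. Their inner products with an edge harmonic then depend only on the ordered pair of sheets of that edge.

We claim that after every layer, each channel of each node is a linear combination of these three vectors, and that its coefficients and $h$ depend only on the sheet, not on $\tau$. This holds initially. Given the claim, the preceding paragraph shows that a node-based message depends only on its ordered pair of sheets. All neighbors on one sheet thus receive the same weight, and their edge harmonics sum to $\pm\Sigma$, $\pm\Sigma'$ or $\pm Y^{(l)}(\vec e)$. This proves the claim for the next layer.

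Finally, keep only the nodes within $T+1$ steps of $i$ or $j$. The resulting graphs are finite, and the first $T$ layers at $i$ and $j$ are unchanged. ∎

### A.3 Proofs for Section 4

In degree $l$, let $y_q$ be the component of $Y^{(l)}(\vec u(0))$ in $W_q$. Then
$$\langle R_\psi y_q,R_{\psi'}y_{q'}\rangle=\delta_{qq'}\|y_q\|^2\cos q(\psi-\psi'),\qquad\langle Y^{(l)}(\pm\vec e),R_\psi y_q\rangle=\delta_{q0}P_l(0).\tag{3}$$
The second identity holds for both signs because $P_l(0)=0$ for odd $l$. We also have $y_l\ne0$, since $P_l(\cos\psi)=\sum_q\|y_q\|^2\cos q\psi$ has degree exactly $l$.

Call a node *aligned with phase $\psi$* if, in every degree, $V^{(l)}=R_\psi\sum_qy_qc_q$ for some row vectors $c_q$. Its *profile* consists of $h$ and these coefficients.

**Lemma A.2.** *Let $a$ be aligned with phase $\psi$, with coefficients $c_q$. Consider one of the following groups of its neighbors:*

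*(a) one neighbor, at $\vec x_a+\vec u(\psi)$ or at $\vec x_a-\vec u(\psi)$, aligned with phase $\psi$;*

*(b) two neighbors at $\vec x_a\pm\lambda\vec e$, aligned with phases $\psi\pm\alpha$, having a common profile with coefficients $c'_q$.*

*The group contributes a term $R_\psi\sum_qy_qc''_q$ to the new $V_a^{(l)}$. For fixed profiles, neither its messages nor the $c''_q$ depend on $\psi$. In case (b), if $q\ge1$, $c_q=0$ and $\cos(q\alpha)c'_q=0$, then $c''_q=0$.*

*Proof.* In case (a), the edge harmonic is $\pm R_\psi\sum_qy_q$. Every column of $Z^{(l)}$ is therefore $R_\psi$ applied to a fixed combination of the $y_q$, and the claims follow.

In case (b), identity (3) shows that the two edges have the same Gram matrices, which do not depend on $\psi$. Their messages and weight matrices therefore agree. Split the common weight matrix into blocks $M_1,M_2,M_3$, following the blocks of $Z^{(l)}$. The contribution is
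$$R_\psi\sum_qy_q\big(2c_qM_1+2\cos(q\alpha)c'_qM_2\big)+\big(Y^{(l)}(\vec e)+Y^{(l)}(-\vec e)\big)M_3.$$
The vector multiplying $M_3$ is zero for odd $l$, and equals $2y_0/P_l(0)$ for even $l$. It affects only $c''_0$. ∎

To truncate the ladder, assign node $a$, and its tip if it has one, to the *cell* $\lfloor a/2\rfloor\in\mathbb Z^{2k}$. Each cell is a path with one node per level and two tips. Two different cells are joined by an edge exactly when they are adjacent in the grid $\mathbb Z^{2k}$. Shifting all cells by a vector $c$ is realized by a rigid motion: translation by $2(\lambda\cdot c)\vec e$, combined with rotation by $2\gamma\cdot c$ about $\vec e$.

For a given network, let $\mathcal M(\mathcal G)$ be the multiset of its invariant node outputs on $\mathcal G$. Let $\mathcal M_\tau$ be the multiset of outputs in one cell of $\mathcal H_\tau$.

**Lemma A.3.** *For all $T$ and $\tau$, there are finite connected undirected graphs $\mathcal G,\mathcal G'$, with at most four neighbors per node, such that*
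$$\mathcal M(\mathcal G)-\mathcal M(\mathcal G')=\mathcal M_0-\mathcal M_\tau$$
*as signed multisets, for every equivariant message passing network with at most $T$ layers.*

*Proof.* Put $\rho=T+1$. For $\varepsilon\in\{0,1\}^{2k}$, define the *box* $\varepsilon$ as the subgraph induced on the cells $c$ with $0\le c_s\le2\rho+\varepsilon_s$ for all $s$. Each box is connected.

Take a straight horizontal path with $2\rho(4^k+1)$ edges of length 4, and number its nodes from 0. Translate the $4^k$ boxes and identify their nodes $a=0$ with the path nodes $2\rho,4\rho,\dots,2\rho\cdot4^k$. These nodes have two neighbors in their boxes, and hence four in total. All positions are distinct, because each box lies within distance 1 of its axis.

In $\mathcal G$, give box $\varepsilon$ the twist $0$ if $|\varepsilon|=\sum_s\varepsilon_s$ is even, and the twist $\tau$ if it is odd. In $\mathcal G'$, do the opposite.

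The output of a node depends only on the nodes within $T$ steps and on their numbers of neighbors. A path node outside the boxes sees at most one box. If it sees one, it sees neither an end of the path nor the value of $\varepsilon$. Each twist occurs in half of the boxes of either graph, so these path nodes cancel in the difference.

Give the coordinate $c_s$ of a cell a *type* as follows. If it is at distance less than $\rho$ from an end of its range, the type records that end and that distance. Otherwise the type is *interior*. By the rigid motions above, the outputs in a cell are determined by its $2k$ types and the twist. This includes the cells that see the path, since all their coordinates are below $\rho$.

Fix a list of types, and let $I$ be its set of interior coordinates. Box $\varepsilon$ contains $\prod_{s\in I}(1+\varepsilon_s)$ cells with this list. Moreover,
$$\sum_{\varepsilon}(-1)^{|\varepsilon|}\prod_{s\in I}(1+\varepsilon_s)=\begin{cases}1,&|I|=2k,\\0,&\text{otherwise.}\end{cases}$$
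Thus everything cancels except one fully interior cell of twist $0$, counted positively, and one of twist $\tau$, counted negatively. These have the same outputs as in the infinite ladders. ∎

**Proof of Theorem 4.3.** Take $\tau=\pi-\pi/2^k$ and the graphs of Lemma A.3. It suffices to compare $\mathcal M_0$ with $\mathcal M_\tau$.

*Part 1.* Let $L<2^k$, and treat the tips at the two ends as two additional levels. We prove by induction over layers that:

- every node is aligned with its phase, and its profile depends only on its level, not on the twist;
- on level $s\in\{0,\dots,2k\}$, we have $c_q=0$ unless $2^{\min(s,2k-s)}$ divides $q$.

Both statements hold initially. Assume that they hold before some layer. Since $q\le L<2^k$, level $k$ carries only frequency 0. Its nodes are therefore aligned with every phase, with the same profile. When treating the edges between levels $k$ and $k+1$, we may thus add the twist to their phases. The neighbors of every node then split into groups covered by Lemma A.2, with parameters that do not involve the twist.

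Consider a level $s$ with $1\le s\le k$. The pair on level $s-1$ carries only multiples of $2^{s-1}$, and the factor $\cos(q\pi/2^s)$ removes the odd multiples. If $s<k$, the pair on level $s+1$ already carries only multiples of $2^{s+1}$. The upper half of the ladder is symmetric.

In particular, both contributions to level $k$ have only frequency 0, so their different phases are immaterial. On all other levels, the contributions have the phase of the receiving node. This completes the induction, and $\mathcal M_0=\mathcal M_\tau$.

*Part 2.* Use only the degree $l=2^k$, and no coordinate updates. Initialize with weight 1 on edges of length 1 and weight 0 elsewhere. For $s=1,\dots,k$ in turn, apply (2) with weight $-1$ on edges of lengths $\lambda_s$ and $\lambda_{2k+1-s}$, and weight 0 elsewhere.

In step $s$, the nodes on levels $s$ and $2k-s$ start from zero and receive one quarter of the sum of the selected neighbors. The features of those neighbors are multiplied by $1/2$ or $1/3$.

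Put $w=y_0-y_l$. By (1), a middle node of phase $\psi$ ends with a positive multiple of $R_\psi(w+R_\tau w)$. The features of its two neighbors on level $k-1$ sum to a positive multiple of $R_\psi w$. Neither multiple depends on the twist.

In a last layer, each node outputs the sum of the inner products on its edges of length $\lambda_k$, divided by its number of neighbors. The total over a cell is a fixed positive multiple of
$$\langle w+R_\tau w,w\rangle=2\|y_0\|^2+(1+\cos l\tau)\|y_l\|^2.$$
Our twist has $\cos l\tau=-1$, while twist 0 gives $+1$. Since $y_l\ne0$, the totals differ.

*Part 3.* In the first layer, each node on level $0$ or $2k$ reads $\vec u(\psi)$ from its tip. In the second, each node on level 1 computes
$$\tfrac12\sum_{\pm}(\pm\vec e)\times\vec u(\psi\pm\pi/2)=-\vec u(\psi).\tag{4}$$
The nodes on level $2k-1$ do the same with their neighbors on level $2k$, in a second channel.

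Averaging toward the middle multiplies these pseudovectors by $\eta=\prod_{s=2}^k\cos(\pi/2^s)>0$. In layer $k+2$, each middle node outputs the inner product of its two channels, which is $\eta^2\cos\tau$. All other nodes output 0. This output is $\mathrm E(3)$-invariant. It is positive for twist 0 and nonpositive for our twist. ∎

**Proof of Theorem 4.4.** Each tree has $2^{k+1}-1$ nodes and $2^k$ tips, which gives the node count.

*Part 1.* No tree node receives messages from $o$. By Lemma A.2 and induction over layers, every tree node and tip is aligned with its phase. Its profile depends only on its tree and level, with the tips forming a level of their own.

For $q\ge1$, let $\nu(q)$ be the exponent of 2 in $q$. The factor $\cos(q\pi/2^r)$ vanishes when $\nu(q)=r-1$. The same induction therefore shows that on level $s$,
$$c_q=0\ \text{ in }A\text{ if }\nu(q)<s,\qquad c_q=0\ \text{ in }B\text{ if }k\le\nu(q)<k+s.$$
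For $1\le q\le L<4^k$ we have $\nu(q)<2k$. Among these frequencies, root $A$ thus carries only those with $\nu(q)\ge k$, and root $B$ only those with $\nu(q)<k$.

In each degree, let $U$ be the orthogonal map that acts as $R_\tau$ on the $W_q$ with $q\ge1$ and $\nu(q)<k$, and as the identity on the others. It fixes $Y^{(l)}(\pm\vec e)$. In every layer, it sends the features of both roots in $\mathcal T_0$ to their features in $\mathcal T_\tau$.

By induction, the matrices $Z^{(l)}$ at $o$ in the two graphs differ by left multiplication with $U$. Their Gram matrices agree, so the messages and $h_o$ agree, and the new $V_o^{(l)}$ again differ by $U$. Hence all invariant outputs coincide at every depth.

*Part 2.* Use only the degree $l=4^k$, and initialize on the edges of length 1. With weight $-1$, update (2) replaces a feature by the mean over the children. After $k$ such steps, identity (1) with $2k$ factors shows that the root features satisfy
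$$\langle v_A,v_B\rangle=\|y_0\|^2-\|y_l\|^2\cos l\tau.$$
Their norms do not depend on the twist. In one more layer, $o$ obtains $(v_A+v_B)/2$. In the last layer, it outputs the inner product of this vector with $v_A$, and all other nodes output 0. Since $\cos l\tau=-1$ and $y_l\ne0$, the two graphs are distinguished.

*Part 3.* Apply (4) on level 1 of $A$ and average upward. In $B$, simply average the vectors $\vec u(\psi)$. The roots obtain nonzero multiples of $\vec u(0)$ and $\vec u(\tau)$, with factors that do not depend on the twist. Node $o$ copies both and outputs their squared inner product, which is $\mathrm E(3)$-invariant. It is proportional to $\cos^2\tau$, which is 1 for twist 0 and at most $1/2$ for our twist. ∎

**Proof of Theorem 4.5.** Fix a network that distinguishes the two graphs. By induction, each column of $Z_{ij}^{(l)}$ in layer $t\le T$ has the form $\int Y^{(l)}\,d\omega$. Here $\omega$ is a signed measure on the directions $\vec x_{ab}$, where $b\in\mathcal N(a)$ and $a$ is reachable from $i$ in at most $t-1$ steps. There are at most $K$ such directions.

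For each channel of this network, with measure $\omega$, let a new network store $\int Y^{(l')}\,d\omega$ for all $0\le l'<2K^2$. These features obey the same linear updates as the original channel. It therefore suffices to reproduce the original messages.

For two columns with measures $\omega$ and $\omega'$, let $\sigma$ be the image of $\omega\otimes\omega'$ under the inner product of directions. The new network sees $\int P_{l'}\,d\sigma$ for all $l'<2K^2$, and $\sigma$ has at most $K^2$ atoms.

As in Prony's method, these values determine $\sigma$. The difference of two candidates has at most $2K^2$ atoms and annihilates all polynomials of degree below $2K^2$, so it is zero. Hence the original inner product $\int P_l\,d\sigma$ is a function of the new ones. The new network reproduces every message and every $h_i$. ∎

## Appendix B: Limitation

Our results concern worst-case expressivity, and we report no experiments. The graphs in Theorems 3.5, 4.3 and 4.4 have prescribed edges and do not arise from a distance cutoff. The undirected pairs depend on the depth $T$, and only the directed pairs are shown to resist all depths at once. Definition 3.1 excludes global pooling of steerable features, as well as high-degree harmonics recomputed from moved coordinates. We leave open the exact exponential rate on undirected graphs, and the smallest total dimension of a sufficient set for $m=n$, which lies between $\Omega(n^3)$ and $O(n^4)$.
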